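# Accelerating Products of Nonsmooth Nonexpansive and Smooth Demicontractive Mappings, and the Optimal Number of Equilibrium Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine optimal rates for problems that combine an equilibrium problem with nonexpansive and demicontractive mappings. The mappings are defined on a whole Hilbert space, a common solution is assumed to exist, and accuracy is measured by residuals. Consider a product of arbitrary nonexpansive mappings, such as resolvents, with quasi-nonexpansive relaxations of demicontractive mappings whose derivatives are Lipschitz. If only the product can be evaluated, the best possible residual after $N$ evaluations is of order $N^{-1/2}$. If the factors can be evaluated separately, it is of order $N^{-2/3}$, although the product need not be differentiable. We also find the number of equilibrium subproblems needed for an $\varepsilon$-approximate common solution, when evaluations of the mappings are not charged. Its order is $\varepsilon^{-1}$ for strictly pseudo-contractive or strictly pseudo-nonspreading families, $\varepsilon^{-3/2}$ for demicontractive families with Lipschitz derivatives, and $\varepsilon^{-2}$ for general demicontractive families. The lower bounds are worst-case bounds in infinite dimension and hold for randomized algorithms.

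2020 *Mathematics Subject Classification.* 47H09; 47J25; 90C60.

*Keywords.* synthetic algorithm, equilibrium problem, demicontractive mapping, nonexpansive mapping, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. A bifunction $\Upsilon:C\times C\to\mathbb R$ defines an equilibrium problem, with solution set
$$EP(\Upsilon)=\{x\in C:\Upsilon(x,y)\ge0\ \ \forall y\in C\}.$$
Under the standard assumptions recalled in Section 2, each $x\in\mathcal H$ and $s>0$ determine a unique point $u=J_sx\in C$ with
$$\Upsilon(u,y)+\tfrac1s\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
We call (1) an *equilibrium subproblem*. The fixed point set of a mapping $T$ is written $Fix(T)$.

**Definition 1.1.** ([1–3]) *Let $\kappa\in[0,1)$, $T:\mathcal H\to\mathcal H$ and $B=I-T$. The mapping $T$ is $\kappa$-demicontractive if $Fix(T)\neq\emptyset$ and*
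$$\|Tx-p\|^2\le\|x-p\|^2+\kappa\|Bx\|^2,\quad\forall x\in\mathcal H,\ p\in Fix(T).$$
*For $\kappa=0$ it is called quasi-nonexpansive. It is $\kappa$-strictly pseudo-contractive if*
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|Bx-By\|^2,\quad\forall x,y\in\mathcal H,$$
*and $\kappa$-strictly pseudo-nonspreading if this holds with $2\langle Bx,By\rangle$ added on the right.*

Halpern's iteration [4] was developed into the viscosity method by Moudafi [5] and by Marino and Xu [6]. Abkar and Shekarbaigi [7] combined this method with (1), two nonexpansive mappings $Q,R$ and two demicontractive families $\{T_i\},\{S_i\}$:
$$\begin{cases}u_n=J_{r_n}x_n,\\ y_n=\alpha_nu_n+\beta_nx_n+\sum_{i=1}^m\gamma_{n,i}T_iu_n,\\ w_n=\Lambda_{n,0}Qy_n+\sum_{i=1}^m\Lambda_{n,i}S_iQy_n,\\ x_{n+1}=a_n\gamma f(Rw_n)+(I-a_nA)Rw_n.\end{cases}\tag{2}$$
Their motivation was the rate of convergence, which they examined on an example. The passage from $x_n$ to $Rw_n$ suggests the following notion.

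**Definition 1.2.** *For $0\le M<\infty$, let $\mathcal S(M)$ be the class of mappings $\mathcal H\to\mathcal H$ with an $M$-Lipschitz Fréchet derivative. Let $\mathcal S(\infty)$ be the class of all mappings. A synthetic operator with constant $M$ is a product $W=G_\ell\cdots G_1$ of quasi-nonexpansive mappings with a common fixed point, in which each $G_j$ is nonexpansive (we then put $M_j=0$) or belongs to $\mathcal S(M_j)$, and $\sum_jM_j\le M$.*

Suppose that a solution lies within distance $D$ of the starting point, and that we seek $x$ with $\|x-Wx\|\le\varepsilon$. For nonexpansive $W$, Halpern's iteration needs $O(D/\varepsilon)$ evaluations [8, 9]. This is optimal [10], even when derivatives are available [11]. Diakonikolas [12] and Bravo, Cominetti and Lee [13] allow a Lipschitz constant above one, at the price of a nonvanishing residual or of a further restriction on the expansion. For quasi-nonexpansive $W$, Mann's iteration needs $O(D^2/\varepsilon^2)$ evaluations. The first-order bounds for the related weak Minty problems have the same order, up to logarithms [14, 15]. The faster methods of [16] use derivatives of the whole operator, which a synthetic operator need not have.

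For $0<\varepsilon\le D$ put
$$r=\min\big\{D,\max\{\varepsilon,\sqrt{\varepsilon/M}\}\big\},\qquad\Phi=\frac{D^2}{\varepsilon r}.\tag{3}$$
Thus $\Phi=D/\varepsilon$ for $M=0$ and $\Phi=D^2/\varepsilon^2$ for $M=\infty$. For other $M$ and small $\varepsilon$, we have $\Phi=\sqrt MD^2\varepsilon^{-3/2}$. In this paper we prove the following.

1. For a synthetic operator with constant $M$, residual $\varepsilon$ is reached with $O(\Phi)$ evaluations of each factor, independently of $\ell$ and of the dimension. No derivative is evaluated (Theorem 3.2).
2. If the demicontractive mappings lie in $\mathcal S(M)$, a common solution of accuracy $\varepsilon$ is found with $O(\Phi)$ equilibrium subproblems (Theorem 3.3). The number of mapping evaluations is polynomial, and we do not claim that it is optimal.
3. In infinite dimension both orders are optimal, even for randomized algorithms that evaluate the demicontractive mappings free of charge (Theorem 3.4).
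4. For every $M>0$, an algorithm that evaluates only the product cannot guarantee a residual below order $N^{-1/2}$ (Theorem 3.5). This covers (2), and every inertial, averaging or restarting scheme applied to $W$ as a whole.

The main new tool is Lemma 3.1. When the product expands a distance, second differences of the responsible factors add up to a direction in which a long step approaches every solution.

The strategy of running a fast method until its hypothesis visibly fails is due to Carmon, Duchi, Hinder and Sidford [17], in smooth minimization. Our Halpern estimate follows [8]. Counting oracles separately is in the spirit of Lan [18]. Theorem 3.3 combines Douglas–Rachford splitting [19], outer approximations of Haugazeau type [20], and the approximate convexity of approximate fixed point sets, studied for nonexpansive mappings by Bruck [21]. The lower bounds build on resisting oracles [22], chains with a separable nonlinearity [23], and locally flat chains [24].

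## 2. Preliminaries

Every bifunction below is assumed to satisfy:

(C1) $\Upsilon(x,x)=0$;

(C2) $\Upsilon(x,y)+\Upsilon(y,x)\le0$;

(C3) $\limsup_{t\downarrow0}\Upsilon(tz+(1-t)x,y)\le\Upsilon(x,y)$;

(C4) $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [25]. *The mapping $J_s$ is well defined and firmly nonexpansive, and $Fix(J_s)=EP(\Upsilon)$.*

**Lemma 2.2.** [26]. *Let $0\le s_{n+1}\le(1-t_n)s_n+t_n\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

**Lemma 2.3.** [27]. *There are constants $L\ge1$, $c_0>0$ and an $L$-Lipschitz self-mapping $Z$ of the closed unit ball of $\ell^2$ such that $\|y-Zy\|\ge c_0$ for all $y$ in the ball.*

For $G\in\mathcal S(M)$ with $M<\infty$ we shall use Taylor's estimate
$$\|G(x+v)-Gx-G'(x)v\|\le\tfrac M2\|v\|^2.\tag{4}$$

**Lemma 2.4.**

1. *If $\|y-p\|\le\|z-p\|$, then $\|\frac{y+z}2-p\|^2\le\|z-p\|^2-\frac14\|y-z\|^2$.*
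2. *Let $\sigma,b>0$, $\|y-p\|^2\le\|x-p\|^2-\sigma$ and $\|y-x\|\le b$. Then $x^+=x+\frac{\sigma}{2b^2}(y-x)$ satisfies $\|x^+-p\|^2\le\|x-p\|^2-\frac{\sigma^2}{4b^2}$.*
3. *Let $G=\alpha I+\sum\gamma_iT_i$ be a convex combination, where the $T_i$ are $\kappa$-demicontractive and fix $p$. Then*
$$\|Gx-p\|^2\le\|x-p\|^2-(\alpha-\kappa)\sum\gamma_i\|x-T_ix\|^2.$$

*Proof.* Parts 1 and 3 follow from the identity
$$\Big\|\sum t_iv_i\Big\|^2=\sum t_i\|v_i\|^2-\sum_{i<j}t_it_j\|v_i-v_j\|^2$$
for convex combinations. In part 2 we have $2\langle y-x,x-p\rangle\le-\sigma$, so $\|x+t(y-x)-p\|^2\le\|x-p\|^2-t\sigma+t^2b^2$ for $t\ge0$. □

**Lemma 2.5.** *Let $v_1,\dots,v_K$ lie in a ball of radius $\rho$, let $\bar v$ be their mean, and suppose that $\|v_k-Tv_k\|\le\delta$ for all $k$.*

1. *If $T\in\mathcal S(M)$, then $\|\bar v-T\bar v\|\le\delta+M\rho^2/2$.*
2. *If $T$ is $\kappa$-strictly pseudo-contractive or $\kappa$-strictly pseudo-nonspreading, $0<\eta\le\rho$ and $\delta\le(1-\kappa)\eta^2/(16\rho)$, then $\|\bar v-T\bar v\|\le\eta$.*

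*Proof.* The mean of $\|v_k-\bar v\|^2$ is at most $\rho^2$. Averaging (4) at $x=\bar v$ gives part 1.

In part 2, the mapping $B=I-T$ satisfies
$$(1-\kappa)\|Bx-By\|^2\le2\langle Bx-By,x-y\rangle+2|\langle Bx,By\rangle|.$$
Suppose that $b=\|B\bar v\|>\eta$. Then $\|B\bar v-Bv_k\|\ge b/2$. Taking $x=\bar v$, $y=v_k$ and averaging gives $(1-\kappa)b^2/4\le2\delta\rho+2\delta b$. Both terms on the right are smaller than $(1-\kappa)b^2/8$, a contradiction. □

In the lower bounds, $\mathcal H$ is separable and infinite dimensional, and the starting point is $0$. An *algorithm* selects each query, and its output, as a Borel function of the earlier answers and a random seed. Computation between queries is unrestricted.

**Lemma 2.6.** *Let $\mathcal H_1\subset\mathcal H$ be an infinite dimensional closed subspace, let $\mathcal I_0\subset\dots\subset\mathcal I_N\subset\mathcal I$ be finite sets, and let $\delta>0$. Suppose that a problem is attached to each orthonormal family $(e_i)_{i\in\mathcal I}$ in $\mathcal H_1$. Suppose also that the answer to the $k$-th query, made at a point $x$, is a fixed Borel function of the query and of $(e_i)_{i\in\mathcal I_k}$ whenever*
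$$|\langle x,e_i\rangle|<\delta,\quad\forall i\notin\mathcal I_{k-1}.$$
*Then for every algorithm with $N$ queries there is a family for which, with probability at least $0.99$, the output $x$ satisfies $|\langle x,e_i\rangle|<\delta$ for all $i\notin\mathcal I_N$.*

*Proof.* Fix an orthonormal sequence $(b_j)$ in $\mathcal H_1$. By Bessel's inequality, $\langle X,b_j\rangle\to0$ in probability for every random vector $X$.

Simulate the algorithm, answering with the given Borel functions. Let $X_1,\dots,X_N$ be its query points and $X_{N+1}$ its output, and put $\mathcal I_{N+1}=\mathcal I$. We choose the $e_i$ as distinct terms of $(b_j)$, arbitrarily for $i\in\mathcal I_0$. Once they are chosen on $\mathcal I_{k-1}$, the random vectors $X_1,\dots,X_k$ are determined. For $i\in\mathcal I_k\setminus\mathcal I_{k-1}$ choose $e_i$ so that
$$\mathbb P\Big(\max_{l\le k}|\langle X_l,e_i\rangle|\ge\delta\Big)\le\frac1{100|\mathcal I|}.$$
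Outside the union of these events, $|\langle X_k,e_i\rangle|<\delta$ for every $k$ and every $i\notin\mathcal I_{k-1}$. The simulation then agrees with the true run. □

## 3. Main Results

Let $W=G_\ell\cdots G_1$ be a synthetic operator with constant $M$, and let $F=\bigcap_jFix(G_j)$. The *path* of $x$ consists of the points $u_0=x$ and $u_j=G_ju_{j-1}$, $1\le j\le\ell$. A *round* consists of at most one evaluation of each factor.

**Lemma 3.1.** *Let the paths $(u_j)$ and $(u_j')$ of $x$ and $x'$ lie in one ball of radius $\rho$. Suppose that $\eta>0$, $6M\rho\le\eta\le1$ and*
$$\|Wx'-Wx\|>e^{\eta}\|x'-x\|.$$
*Put*
$$\lambda_j=\frac{\|u_j'-u_j\|}{\|u_{j-1}'-u_{j-1}\|},\qquad v_j=\frac{u_{j-1}'-u_{j-1}}{\|u_{j-1}'-u_{j-1}\|},$$
$$g_j=\frac{G_j(u_{j-1}+\rho v_j)+G_j(u_{j-1}-\rho v_j)}2-u_j,\qquad g=\sum_{j:\,\lambda_j>1}g_j.\tag{5}$$
*Then $\|g\|\le M\rho^2/2$ and*
$$\|Wx+g-p\|^2\le\|x-p\|^2-\eta\rho^2,\quad\forall p\in F.$$

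*Proof.* Since $Wx\ne Wx'$, no denominator vanishes. Moreover,
$$\sum_{\lambda_j>1}(\lambda_j-1)\ge\sum_j\log\lambda_j>\eta.\tag{6}$$

Fix $j$ with $\lambda_j>1$. Then $G_j$ is not nonexpansive, so $G_j\in\mathcal S(M_j)$. By (4), $\|g_j\|\le M_j\rho^2/2$, which gives the bound on $g$. Since $\|u_{j-1}'-u_{j-1}\|\le2\rho$, (4) also gives $\|G_j'(u_{j-1})v_j\|\ge\lambda_j-M_j\rho$. Hence
$$d_j:=\tfrac12\|G_j(u_{j-1}+\rho v_j)-G_j(u_{j-1}-\rho v_j)\|\ge\rho\lambda_j-\tfrac32M_j\rho^2,$$
and therefore
$$d_j^2\ge2\rho d_j-\rho^2\ge\rho^2+2\rho^2(\lambda_j-1)-3M_j\rho^3.$$

Apply quasi-nonexpansiveness at the two points $u_{j-1}\pm\rho v_j$ and average. The parallelogram law gives
$$\|u_j+g_j-p\|^2+d_j^2\le\|u_{j-1}-p\|^2+\rho^2.$$
Since $2|\langle g_j,Wx-u_j\rangle|\le2M_j\rho^3$, it follows that
$$\|u_j-p\|^2+2\langle g_j,Wx-p\rangle\le\|u_{j-1}-p\|^2-2\rho^2(\lambda_j-1)+5M_j\rho^3.$$

For the remaining indices use $\|u_j-p\|^2\le\|u_{j-1}-p\|^2$. Summing over all $j$ and applying (6), we get
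$$\|Wx-p\|^2+2\langle g,Wx-p\rangle\le\|x-p\|^2-2\eta\rho^2+5M\rho^3.$$
Finally add $\|g\|^2\le M^2\rho^4/4\le M\rho^3$ and use $6M\rho\le\eta$. □

**Algorithm $\mathcal A(K,\rho)$.** The parameters are an integer $K\ge1$ and a radius $\rho>0$. Put $\eta_n=(nK)^{-1/2}$. The algorithm runs in phases, each with an anchor $z$. The first anchor is the starting point. A phase sets $x_0=z$ and, for $n=0,\dots,K$, proceeds as follows.

(a) Compute the path of $x_n$. If it contains a point $y$ with $\|y-z\|>\rho$, start a new phase with anchor $(y+z)/2$.

(b) Otherwise, if $n\ge1$ and $\|Wx_n-Wx_{n-1}\|>e^{\eta_n}\|x_n-x_{n-1}\|$, compute $g$ from (5) with $x=x_{n-1}$, $x'=x_n$. Start a new phase with anchor
$$x_{n-1}+\frac{n^2\eta_n}{648}\,(Wx_{n-1}+g-x_{n-1}).$$

(c) Otherwise, stop with output $x_K$ if $n=K$. If $n<K$, put
$$x_{n+1}=\frac2{n+3}z+\frac{n+1}{n+3}Wx_n.\tag{7}$$

**Theorem 3.2.** *Let $W$ be a synthetic operator with constant $M$, and suppose that $F$ contains a point within distance $D$ of the starting point $z_0$. If $6M\rho K\le1$, then $\mathcal A(K,\rho)$ stops after at most*
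$$K+1+5184\,KD^2/\rho^2$$
*rounds. Its output $x$ satisfies*
$$\|x-Wx\|\le\frac{17\rho}K,\qquad\|x-p\|\le\|z_0-p\|\quad\forall p\in F.$$
*Moreover, for every $M\in[0,\infty]$ and $0<\varepsilon\le D$, a point with $\|x-Wx\|\le\varepsilon$ can be found in $O(\Phi)$ rounds, with an absolute constant.*

*Proof.* Step 1. We estimate the residual within a phase. By induction, each $x_n$ and each point of its path is at distance at most $\|z-p\|$ from every $p\in F$.

Suppose that no restart occurs at steps $0,\dots,n$. Define $x_{n+1}$ by (7), and put $\delta_k=\|x_{k+1}-x_k\|$. Then $\delta_0\le\rho/3$, and for $1\le k\le n$,
$$x_{k+1}-x_k=\frac k{k+2}(Wx_k-Wx_{k-1})+\frac{2(Wx_k-z)}{(k+2)(k+3)}.$$
Consequently
$$(k+1)(k+2)\delta_k\le e^{\eta_k}k(k+1)\delta_{k-1}+2\rho.$$
Since $\sum_{k=1}^K\eta_k\le2$, we obtain $\delta_n\le2e^2\rho/(n+2)$. Hence
$$\|x_n-Wx_n\|\le\delta_n+\frac{2\rho}{n+3}\le\frac{17\rho}{n+2}.\tag{8}$$

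Step 2. We show that a restart lowers $\|z-p\|^2$ by at least $\rho^2/(5184K)$ for each round spent in its phase.

A phase ending in (a) uses at most $2K$ rounds. By Lemma 2.4(1), the decrease is at least $\rho^2/4$.

A phase ending in (b) at step $n$ uses at most $n+3\le4n$ rounds. Lemma 3.1 applies, because $6M\rho\le1/K\le\eta_n\le1$. By (8) at step $n-1$,
$$\|Wx_{n-1}+g-x_{n-1}\|\le\frac{17\rho}{n+1}+\frac{\rho}{12K}\le\frac{18\rho}n.$$
The new anchor is the point $x^+$ of Lemma 2.4(2) for $\sigma=\eta_n\rho^2$ and $b=18\rho/n$. Since $\|x_{n-1}-p\|\le\|z-p\|$, the decrease is at least
$$\frac{\sigma^2}{4b^2}=\frac{n\rho^2}{1296K}.$$

Step 3. By Step 2, the phases that restart use at most $5184KD^2/\rho^2$ rounds in total. The last phase uses $K+1$ rounds. Together with Step 1, this proves the assertions about $\mathcal A(K,\rho)$.

If $r>\varepsilon$, then $Mr^2\le\varepsilon$. Take $K=\lfloor r/\varepsilon\rfloor$ and $\rho=\varepsilon K/17$. Then $6M\rho K\le1$, and the number of rounds is $O(r/\varepsilon+\Phi)=O(\Phi)$. If $r=\varepsilon$, iterate $x\mapsto(x+Wx)/2$. By Lemma 2.4(1), residual $\varepsilon$ is reached within $1+4\Phi$ rounds. □

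We next ask for a point at which each mapping separately has a small residual.

**Theorem 3.3.** *Let $M\in[0,\infty]$ and let $T_1,\dots,T_m:\mathcal H\to\mathcal H$ be $\kappa$-demicontractive. Assume that each $T_i$ belongs to $\mathcal S(M)$, or is $\kappa$-strictly pseudo-contractive (for instance nonexpansive), or is $\kappa$-strictly pseudo-nonspreading. Suppose that $EP(\Upsilon)\cap\bigcap_iFix(T_i)$ contains a point $p$ within distance $D$ of the starting point. For $0<\varepsilon\le D$, one can find $x$ with*
$$\|x-J_1x\|\le\varepsilon,\qquad\|x-T_ix\|\le\varepsilon\quad(1\le i\le m)$$
*by solving at most $25\Phi$ subproblems (1), with $s$ chosen by the algorithm. The number of evaluations of the $T_i$ is polynomial in $m$, $D/\varepsilon$ and $1/(1-\kappa)$.*

*Proof.* Put $\delta=(1-\kappa)\varepsilon^2/(64r)$.

Step 1. Given $w$ with $\|w-p\|\le D$, we construct, without solving (1), a point $v=\Pi w$ such that
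$$\max_i\|v-T_iv\|\le\delta,\qquad\langle w-v,v-p\rangle\ge0.\tag{9}$$
Start with $\Omega=\mathcal H$, and always let $v$ be the projection of $w$ onto $\Omega$. If $\|v-T_iv\|>\delta$ for some $i$, intersect $\Omega$ with
$$\Big\{y:\langle v-T_iv,v-y\rangle\ge\tfrac{1-\kappa}2\|v-T_iv\|^2\Big\}.$$
This half-space contains $p$, and its distance from $v$ exceeds $(1-\kappa)\delta/2$. So $\|w-v\|^2$ increases by at least $(1-\kappa)^2\delta^2/4$, while it never exceeds $D^2$. After at most $4D^2/((1-\kappa)\delta)^2$ intersections, (9) holds.

If $r=\varepsilon$, iterate $w\mapsto J_1\Pi w$ until $x=\Pi w$ satisfies $\|x-J_1x\|\le\varepsilon$. Each unsuccessful step lowers $\|w-p\|^2$ by at least $\varepsilon^2$, so $1+\Phi$ subproblems suffice. From now on let $r>\varepsilon$, so that $Mr^2\le\varepsilon$.

Step 2. Put $K=\lceil4r/\varepsilon\rceil$ and $s=2r/\delta$. From an anchor $w_0=z$, compute for $0\le k<K$
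$$v_k=\Pi w_k,\quad w_k'=2v_k-w_k,\quad u_k=J_sw_k',\quad w_{k+1}=w_k+u_k-v_k.$$
By (9) and Lemma 2.1,
$$\|2u_k-w_k'-p\|\le\|w_k'-p\|\le\|w_k-p\|.$$
Each of $v_k,u_k,w_{k+1}$ is the midpoint of two of the points $w_k$, $w_k'$, $2u_k-w_k'$. Thus all computed points are within $\|z-p\|$ of $p$.

If one of them, $y$, has $\|y-z\|>r$, restart from $(y+z)/2$. By Lemma 2.4(1) there are at most $4D^2/r^2$ restarts. A phase is therefore completed after at most $K(1+4D^2/r^2)\le25\Phi$ subproblems.

Step 3. Let $\bar u,\bar v$ be the means of the $u_k$ and $v_k$ in the completed phase. Then
$$\|\bar u-\bar v\|=\|w_K-w_0\|/K\le\varepsilon/4.$$
Lemma 2.5, with $\rho=r$ and $\eta=\varepsilon/2$, gives $\|\bar v-T_i\bar v\|\le\varepsilon$ for every $i$.

By (1), $u_k=J_1(u_k+(w_k'-u_k)/s)$, so $\|u_k-J_1u_k\|\le2r/s=\delta$. Lemma 2.5(2) yields $\|\bar u-J_1\bar u\|\le\varepsilon/2$. Hence $\|\bar v-J_1\bar v\|\le\varepsilon$, and we take $x=\bar v$. □

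One construction shows that both theorems are optimal.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal H$ be separable and infinite dimensional, $M\in[0,\infty]$ and $0<\varepsilon\le D/600$. Let $N<c\Phi$, and let $N'$ be any positive integer. In each of the following settings, every randomized algorithm fails with probability at least $0.99$ on some problem having a common solution within distance $D$ of the starting point.*

1. *The data are a mapping $G$ and a nonexpansive mapping $R$. The algorithm evaluates $R$ at most $N$ times and $G$ at most $N'$ times. It must find $x$ with $\|x-Wx\|\le\varepsilon$, where $W=\frac12(I+R)G$.*
2. *The data are a mapping $G$, a metric projection $Q$ and a bifunction $\Upsilon$ on $\mathcal H\times\mathcal H$. The algorithm solves at most $N$ subproblems (1), with any parameters, and evaluates $G$ and $Q$ at most $N'$ times in total. It must find $x$ at which the residuals of $G$, $Q$ and $J_1$ are at most $\varepsilon$.*

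*In both settings $G\in\mathcal S(M)$, the mappings $G$ and $2G-I$ are quasi-nonexpansive, and $I-G$ is demiclosed at zero. For $M=0$ one has $G=I$.*

*Proof.* Step 1. We choose the parameters. Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,\frac14]$ supported in $[\frac14,\frac34]$ and equal to $\frac14$ on $[\frac12,\frac58]$. Let $c_\varphi=\max\{1,\|\varphi''\|_\infty\}$. Let $K_0\ge2$ be the least integer with $K_0^2\ge c_\varphi/(M\varepsilon)$, where $K_0=\infty$ if $M=0$.

*Case 1:* $300K_0\varepsilon\le D$. Put $K=K_0$ and $\nu=\lfloor D^2/(300K\varepsilon)^2\rfloor$.

*Case 2:* $300K_0\varepsilon>D$. Put $K=\lfloor D/(300\varepsilon)\rfloor\ge2$ and $\nu=1$.

The number $K_0\varepsilon$ is comparable to $\max\{\varepsilon,\sqrt{\varepsilon/M}\}$. So in both cases $n=\nu K$ is at least an absolute constant times $\Phi$. For small $c$ we have $N<n/4$, and hence $2N+1<n$.

Put $h=100\varepsilon\sqrt K$, $n'=N'(N+1)+1$ and $d=h/(2\sqrt{n'})$. For $1\le i\le n$ put
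$$h_i=\Big(2-\frac in\Big)h,\qquad\omega_i=\begin{cases}K&\text{if }K\text{ divides }i,\\1&\text{otherwise.}\end{cases}$$
Given orthonormal vectors $e_1,\dots,e_n,e_1',\dots,e_{n'}'$ with span $E$, use the coordinates
$$\xi_i=h_i+\langle x,e_i\rangle/\sqrt{\omega_i},\qquad\zeta_k=d+\langle x,e_k'\rangle,\qquad\xi_0=\zeta_0=0.$$
The point $p\in E$ whose coordinates all vanish satisfies $\|p\|^2\le8\nu Kh^2+h^2/4\le D^2$.

Step 2. We define the mappings. Let $\|t\|_\omega^2=\sum\omega_it_i^2$ and $(Vt)_i=t_i+(t_{i-1}-t_i)/\omega_i$, with $t_0=0$. Convexity of the square gives
$$\|Vt\|_\omega^2+t_n^2\le\|t\|_\omega^2.\tag{10}$$
Let $Rx$ be the point of $E$ whose $\xi$-coordinates are $\min\{(V\xi)_i,h_i\}$ and whose $\zeta$-coordinates all equal $\min\{2d\xi_n/h,d\}$. By (10), $R$ is nonexpansive, and it fixes $p$.

Let $Q$ and $P$ be the projections onto the sets defined by $\xi_i\le\xi_{i-1}$ for all odd $i$ and for all even $i$, respectively. Both fix $p$. The bifunction $\Upsilon(x,y)=\langle x-Px,y-x\rangle$ satisfies (C1)–(C4), and $J_s=P+(I-P)/(1+s)$.

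In Case 2 let $G=I$. In Case 1 let $G=G^{(2)}G^{(1)}$, where both factors preserve the component in $E^\perp$. The mapping $G^{(1)}$ replaces $\xi_i$ by $\xi_i-\frac hK\varphi(\xi_i/h)$ when $K$ divides $i$, and preserves the other coordinates. Its derivative is diagonal, with Lipschitz constant at most $c_\varphi/(K^{3/2}h)\le M/100$.

The factor $G^{(2)}$ removes unwanted fixed points. Take a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ supported in $[-\frac12,\frac12]$ with $\psi(0)=1$. Let $G^{(2)}$ make the simultaneous replacements
$$\zeta_k\mapsto\zeta_k-\tau\psi(\zeta_{k-1}/d)\tanh\zeta_k,\qquad\xi_i\mapsto\xi_i-\tau\psi(\zeta_{n'}/d)\tanh\xi_i.$$
For small $\tau\in(0,1)$ we have $G\in\mathcal S(M)$.

The mapping $G$ multiplies each coordinate by a number in $[0,1]$. At a fixed point we find successively $\zeta_1=\dots=\zeta_{n'}=0$, and then $\xi=0$. Hence $Fix(G)=p+E^\perp$, and both $G$ and $2G-I$ are quasi-nonexpansive. The mapping $I-G$ is demiclosed, since it is a continuous function of finitely many coordinates.

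Step 3. We apply Lemma 2.6. Call the queries to $R$, or to the resolvent, *costly*, and the others *free*. In setting 2, let a free query return both $Gx$ and $Qx$. After adding dummy queries, there are $N+1$ blocks of $N'$ free queries, separated by single costly ones.

After $j$ costly and $k$ free queries, declare $e_1,\dots,e_{2j+1}$ and $e_1',\dots,e_k'$ revealed. Put $\delta=\min\{h/(4nK),d/2\}$. Suppose that the inner products of a query point with all unrevealed vectors are smaller than $\delta$ in modulus. Then:

- $G$ preserves the unrevealed $\xi_i$, because $\xi_i>3h/4$ and $\zeta_{n'}>d/2$. It changes at most the first unrevealed $\zeta_k$.
- If $e_{i-1}$ and $e_i$ are unrevealed, then $(V\xi)_i>h_i$. Also $\xi_n>h/2$. So $Rx$ involves only the revealed $e_i$ and the next one.
- For the same indices, $\xi_i<\xi_{i-1}$. Each of $P,Q$ acts on disjoint pairs of coordinates. So $Qx-x$ involves only revealed vectors, and $Px-x$ involves at most one more.

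The hypothesis of Lemma 2.6 therefore holds. For a suitable orthonormal family, with probability at least $0.99$ the output $x$ satisfies
$$\xi_n>h/2,\qquad\zeta_{n'}>d/2.\tag{11}$$

Step 4. We show that (11) forces a large residual. Let $\xi'$ be the $\xi$-coordinates of $Gx$. By (11), $G^{(2)}$ does not affect them, so $\xi'\le\xi$. Put $t=\xi-V\xi'$ and $\Delta=\|t_+\|_\omega$. We claim that $\Delta>5\varepsilon$.

Suppose not. We have
$$\omega_it_i\ge\xi_i-\xi_{i-1}+(\omega_i-1)(\xi_i-\xi_i').$$
Sum over $(j-1)K<i\le jK$ and apply the Cauchy–Schwarz inequality:
$$\xi_{jK}-\xi_{(j-1)K}+(K-1)(\xi_{jK}-\xi_{jK}')\le\sqrt{2K}\,\Delta<h/8.$$
In Case 2 this gives $\xi_n<h/8$. In Case 1, the inequality $\xi_{(j-1)K}\le h/2$ implies
$$\xi_{jK}+\tfrac h2\varphi(\xi_{jK}/h)<\tfrac58h.$$
By the choice of $\varphi$, this forces $\xi_{jK}\le h/2$, and induction gives $\xi_n\le h/2$. Both cases contradict (11), so the claim holds.

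In setting 1, the $i$-th $\xi$-coordinate of $Wx$ is at most $\frac12(\xi_i+(V\xi')_i)$. Hence $\|x-Wx\|\ge\Delta/2>\varepsilon$.

In setting 2, the distance from $x$ to $\{\xi_i\le\xi_{i-1}\}$ is at least $(\xi_i-\xi_{i-1})_+/\sqrt2$. Half-spaces with indices of equal parity have orthogonal normals. Using (10), we get
$$\begin{aligned}\Delta&\le\|(\xi-V\xi)_+\|_\omega+\|\xi-\xi'\|_\omega\\&\le\big(2\|x-Qx\|^2+8\|x-J_1x\|^2\big)^{1/2}+\|x-Gx\|.\end{aligned}$$
If all three residuals were at most $\varepsilon$, then $\Delta\le(\sqrt{10}+1)\varepsilon<5\varepsilon$, contrary to the claim. □

Step (b) of our algorithm evaluates individual factors at points off the computed paths. The next theorem shows that some access to the factors is indispensable.

**Theorem 3.5.** *Let $\mathcal H$ be separable and infinite dimensional, and let $0<M,D<\infty$. There is $c>0$, depending only on $MD$, with the following property. Consider a randomized algorithm that makes $N\ge1$ queries $(x,s)\in\mathcal H\times[0,1]$ and receives only*
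$$W_sx=R\big((1-s)Qx+sSQx\big).$$
*Then there are nonexpansive mappings $Q,R$ and a quasi-nonexpansive mapping $S\in\mathcal S(M)$, with $I-S$ demiclosed at zero and a common fixed point within distance $D$ of the starting point, such that the output satisfies*
$$\|x-W_{1/2}x\|\ge\frac{cD}{\sqrt N}$$
*with probability at least $0.99$.*

*Proof.* By scaling, assume that $D=1$.

Step 1. Write $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ with both summands infinite dimensional. Take $Z,L,c_0$ from Lemma 2.3, acting in $\mathcal H_2$. Put
$$n=2N,\qquad h=\frac1{2\sqrt n},\qquad h_i=\Big(2-\frac in\Big)h,\qquad\sigma=\frac1{30L\sqrt n}.$$
Let $\pi$ be the projection of $\mathcal H_2$ onto its ball of radius $\sigma$ about $0$. Put $Z_\sigma y=\sigma Z(y/\sigma)$ and $y_0=Z_\sigma0$.

For orthonormal $e_1,\dots,e_n\in\mathcal H_1$, describe $x$ by the numbers $w_i=h_i+\langle x,e_i\rangle$ and its component $y\in\mathcal H_2$. The mappings $G,Q,R$ below send the remaining component to $0$. The point $p=-\sum h_ie_i$ has $(w,y)=(0,0)$ and norm at most $1$.

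Step 2. Let $\chi(w,y)\in[0,1]$ be a fixed smooth function of $\|w\|^2$ and $\|y\|^2$ with two properties. It equals $1$ when $\frac14\le\|w\|\le1$ and $\|y\|\le\frac1{20L}$. It vanishes unless $\frac15\le\|w\|\le2$ and $\|y\|\le\frac1{10L}$. Define
$$G(w,y)=\big(\lambda w,\ \chi\cdot(Ly+y_0)\big),\qquad\lambda=1-100\sigma^2-50L^2\chi\|y\|^2\in[0,1].$$
The first two derivatives of $G$ are bounded by an absolute constant $C_0$. Since $25\|w\|^2\ge1$ wherever $\chi\ne0$,
$$\|Gx-p\|^2\le\lambda\|w\|^2+50\chi\|w\|^2(L^2\|y\|^2+\sigma^2)\le(1-50\sigma^2)\|x-p\|^2.$$

Put $\theta=\min\{\frac12,\frac M{2C_0}\}$ and $S=(1-2\theta)I+2\theta G$. Then $S\in\mathcal S(M)$ is quasi-nonexpansive, with $Fix(S)=\{p\}$. Also $\|x-Sx\|$ is at least a positive multiple of $\|x-p\|$, so $I-S$ is demiclosed at zero.

Let $\hat w$ be the projection of $w$ onto $\prod_i[0,h_i]$, and put $w_0=0$. The mappings
$$Q(w,y)=\Big(\hat w,\ \frac{(1-\theta)\pi y+\theta(Z_\sigma\pi y-y_0)}{1-\theta+\theta L}\Big),$$
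$$R(w,y)=\big((\min\{w_{i-1},h_i\})_{i=1}^n,\ y\big)$$
are nonexpansive and fix $p$. The second component of $Qx$ has norm at most $\sigma$.

Step 3. Put $\delta=h/(4n)$. Suppose that $k\le N$ and $|w_i-h_i|<\delta$ for all $i>k$. Then
$$1\ge\|\hat w\|\ge\tfrac34h\sqrt{n/2}>\tfrac14,$$
so $\chi=1$ at $Qx$. Thus $(1-s)I+sS$ multiplies $\hat w$ by a number $\lambda_s\le1$ that depends only on $s$ and $y$, and
$$1-\lambda_s\le150L^2\sigma^2=\frac1{6n}.$$
For $i>k+1$ it follows that $\lambda_s\hat w_{i-1}\ge h_{i-1}-\delta-h/(3n)>h_i$. So the $i$-th coordinate of $W_sx$ equals $h_i$, and the answer depends only on the query and on $e_1,\dots,e_{k+1}$.

By Lemma 2.6 we can choose the $e_i$ so that, with probability at least $0.99$, the output satisfies the assumption of this step with $k=N$. The second component of $W_{1/2}x$ is then
$$y^+=(1-\theta)\pi y+\theta Z_\sigma\pi y.$$
Since $\pi y^+=y^+$,
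$$\|x-W_{1/2}x\|\ge\|y-y^+\|\ge\|\pi y-y^+\|\ge\theta c_0\sigma=\frac{\theta c_0}{30L\sqrt{2N}}.\qquad\square$$

Mann's iteration, with its best iterate as output, attains the order $N^{-1/2}$. Theorem 3.5 is therefore sharp in $N$. On the same operators $W_{1/2}$, Theorem 3.2 attains $N^{-2/3}$.

**Remark 3.6.** In Theorem 3.2 it would not suffice to assume that only the product is quasi-nonexpansive. The operator $W=W_{1/2}$ above has an absolute Lipschitz constant $L'$. It is thus the product of the linear mapping $L'I$ and the nonexpansive mapping $W/L'$. Evaluating these factors reveals no more than evaluating $W$.

## 4. Application

We return to scheme (2), with all mappings defined on $\mathcal H$.

**Example 4.1.** Take $C=\mathcal H$, $\Upsilon=0$, $T_i=I$ and $S_i=S$. Then $Rw_n=W_sx_n$ with $s=1-\Lambda_{n,0}$. By Theorem 3.5, no choice of $f$, $A$ and the coefficients, made independently of $Q,R,S$, guarantees a residual for $W_{1/2}$ of smaller order than $N^{-1/2}$.

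In contrast, Theorem 3.2 applies to the operator $x_n\mapsto Rw_n$ whenever its coefficients are fixed, the weights of the identity exceed the demicontractivity constants, a common solution exists, and the $T_i,S_i$ have Lipschitz derivatives. For $\beta=0$ this follows from Lemma 2.4(3).

For $\beta>0$, give $\mathcal H\times\mathcal H$ the squared norm $\beta\|x\|^2+(1-\beta)\|x'\|^2$. Project onto the diagonal, and apply the resolvent and then $(\alpha I+\sum\gamma_iT_i)/(1-\beta)$ to the second component. Project onto the diagonal again, and apply the remaining factors to both components. The resulting product is a synthetic operator. Its residual at $(x,x')$ bounds the residual of the original operator at $\beta x+(1-\beta)x'$.

**Example 4.2.** A fixed point of the product need not be a common solution when $Q$ and $R$ are both unaveraged. In (2), take $C=\mathcal H=\mathbb R$, $\Upsilon=0$, $T_i=S_i=A=I$, $Q=R=-I$, $\gamma=1$ and $f\equiv1$. Then $x_{n+1}=a_n+(1-a_n)x_n$, so $x_n\to1$ whenever $\sum a_n=\infty$. The only common solution is $0$. Thus [7, Theorem 3.1] needs an additional hypothesis.

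Averaging $Q$ and $R$ removes this difficulty, and gives a strongly convergent method with the accelerated rate.

**Theorem 4.3.** *For $1\le i\le m$, let $T_i$ be $\kappa$-demicontractive and $S_i$ be $\iota$-demicontractive on $\mathcal H$, with Lipschitz derivatives and with $I-T_i$, $I-S_i$ demiclosed at zero. Let $Q,R$ be nonexpansive on $\mathcal H$, and assume that*
$$F=EP(\Upsilon)\cap Fix(Q)\cap Fix(R)\cap\bigcap_{i=1}^m\big(Fix(T_i)\cap Fix(S_i)\big)\ne\emptyset.$$
*Using convex combinations with positive weights, $\alpha>\kappa$ and $\Lambda_0>\iota$, form the synthetic operator*
$$W=\frac{I+R}2\Big(\Lambda_0I+\sum\Lambda_iS_i\Big)\frac{I+Q}2\Big(\alpha I+\sum\gamma_iT_i\Big)J_1,$$
*and let $M\in(0,\infty)$ be a constant for it. Let $f$ be a $b$-contraction on $\mathcal H$, and let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. Assume that $\gamma>0$, $\gamma b<\bar\gamma$, $a_n\in(0,1)$, $a_n\to0$ and $\sum a_n=\infty$. Define*
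$$\begin{cases}y_n=\text{the output of }\mathcal A\big(2^n,\ 2^{-n}/(6M)\big)\text{ started at }x_n,\\ x_{n+1}=a_n\gamma f(y_n)+(I-a_nA)y_n.\end{cases}$$
*Then $x_n$ and $y_n$ converge strongly to the unique $q\in F$ with*
$$\langle(A-\gamma f)q,x-q\rangle\ge0,\quad\forall x\in F.$$
*If $N_n$ rounds have been used to produce $y_0,\dots,y_n$, then $\|y_n-Wy_n\|=O(N_n^{-2/3})$.*

*Proof.* Step 1. The set $F$ is closed and convex [7, Lemma 2.11], and $A-\gamma f$ is Lipschitz and strongly monotone. Hence $q$ exists and is unique. Put $\mu=\bar\gamma-\gamma b$ and $v=\gamma f(q)-Aq$.

For large $n$ we have $\|I-a_nA\|\le1-a_n\bar\gamma$. By Theorem 3.2, $\|y_n-q\|\le\|x_n-q\|$. Therefore
$$\|x_{n+1}-q-a_nv\|\le(1-a_n\mu)\|x_n-q\|.\tag{12}$$
Both sequences are thus bounded. Theorem 3.2 now gives $N_n=O(8^n)$ and $\|y_n-Wy_n\|\le3\cdot4^{-n}/M$, which proves the rate.

Step 2. We have $\|y_n-q\|^2-\|Wy_n-q\|^2\to0$. Split this difference along the path of $y_n$, and apply Lemma 2.4(3) and firm nonexpansiveness. The residuals of $J_1,T_i,Q,S_i,R$ at the corresponding points of the path all tend to zero. The distances of these points from $y_n$ also tend to zero. Demiclosedness, which is automatic for nonexpansive mappings, places every weak cluster point of $(y_n)$ in $F$.

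Since $x_{n+1}-y_n\to0$, we obtain $\limsup\langle v,x_{n+1}-q\rangle\le0$. By (12), for large $n$,
$$\|x_{n+1}-q\|^2\le(1-a_n\mu)\|x_n-q\|^2+2a_n\langle v,x_{n+1}-q\rangle.$$
Lemma 2.2 gives $x_n\to q$, and hence $y_n\to q$. □

The operators in Theorem 3.4(1) have the form used here, with $C=\mathcal H$, $\Upsilon=0$, $T_i=Q=I$, $S_i=2G-I$ and $\Lambda_0=\frac12$. So the exponent $2/3$ in Theorem 4.3 cannot be improved in the worst case.
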